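# The Optimal Accuracy of One-Round Hessian Sketching Below the Fold

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Newton sketching, each of $q$ workers holds a rank-$m$ sketch of a $d\times d$ Hessian. Shifted inverses can be debiased when $m$ exceeds the fold $d_2(\lambda)=\operatorname{tr}H^2(H+\lambda I)^{-2}$, and below it they have an error floor. We determine the best accuracy of any one-round method. For proportional Gaussian sketches of a randomly oriented Hessian, we find the exact optimal loss among all protocols that send $o(d^2)$ bits. Averaging one spectral filter attains it with $O(d)$ bits per worker. When the spectrum fills an interval, the optimal loss has order $1/q$ above the fold, $(\log q)/q$ at the fold, and $q^{-\beta}$ below it. The exponent $\beta\in(0,1)$ is a harmonic measure determined by the spectrum. Thus more workers can always compensate for a small sketch, but the fold is an information-theoretic threshold for the rate. Below the fold, the optimal rate requires indefinite filters: all nonnegative filters, including finite-time gradient flows, share a positive floor.

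## 1 Introduction

A Newton step requires $d_\star=A^{-1}g$, where $g$ is the gradient and $A=H+\lambda I$ is the regularized Hessian. Parallel sketching gives worker $j$ the matrix

$$W_j=H^{1/2}S_j^\top S_jH^{1/2},\qquad S_j\in\mathbb R^{m\times d}\text{ Gaussian},$$

and the server combines the workers' replies. This is the law of a Gaussian row sketch of a least-squares Hessian, and also of the empirical Hessian of $m$ Gaussian samples. In a related *subspace* scheme, the worker returns $S_j^\top\psi(B_j)S_jg$, where $B_j=S_jHS_j^\top$ and $\psi$ is a scalar filter.

The central question is how small $m$ can be. Positive shifts remove the limiting bias when $m>d_1(\lambda)=\operatorname{tr}HA^{-1}$ (Dereziński et al., 2020; Zhang & Pilanci, 2023; Romanov et al., 2025). Negative shifts extend this to $m>d_2(\lambda)$ (LeJeune et al., 2024). Anonymous (2026) showed that below this fold every stable shift has a floor. That paper also introduced finite-time Hessian sketching (FT), which lowers the error when the gradient lies on a few outlying eigenvalues. These results concern particular filters. They leave open whether the fold limits all methods, and what accuracy is possible below it.

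We answer both questions. The mean response of a filter extends analytically from the spectrum to a planar domain $\Omega$, and the worker's variance is governed by the size of this extension. The target $1/(h+\lambda)$ has its pole in $\Omega$ exactly below the fold. It can then be approximated only at growing variance, and balancing the two errors gives a fractional power of $q$. The main work is to show that no other encoding or aggregation rule does better.

**Contributions.**

- **The exact optimum over all protocols.** For every spectrum and every $q$, the optimal loss with subquadratic communication is the value of a scalar least-squares problem (Theorem 3.1).
- **The rate on both sides of the fold.** We prove matching bounds of order $1/q$, $(\log q)/q$ and $q^{-\beta}$, and identify $\beta$ (Theorem 3.2).
- **Filters without a floor.** Explicit signed filters attain these rates in both schemes, uniformly in the gradient. Below the fold, nonnegative filters cannot converge at all (Theorem 3.3).

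## 2 Related Work

Besides the corrections above, Liu & Schäfer (2026) reduce sketching bias by bootstrap and extrapolation when the sketch is larger than the dimension. Dobriban & Sheng (2020) and Lecoiu et al. (2026) optimize one-shot regression within classes of ridge and spectral estimators. Arjevani & Shamir (2015) prove a one-round lower bound of order $d^2$ bits on a worst-case two-machine instance. Our lower bound gives the exact loss for a prescribed spectrum, with inputs correlated through the unknown Hessian.

Several tools come from elsewhere. The scalar problem uses the eigenvector overlaps of Ledoit & Péché (2011), and for $q=1$ it is solved by their shrinkage. The geometry of $\Omega$ follows Biane (1997). Harmonic-measure exponents are classical in analytic continuation, and our Chebyshev calculation parallels Demanet & Townsend (2019) and Grabovsky & Hovsepyan (2019). The lower bound uses Wishart conditioning (Braverman et al., 2020), the repetition argument for removing advice (Aaronson, 2005; Chung et al., 2020), Berg's (1975) gradual exchange of two orbits, and the integration by parts behind Voiculescu's (1999) liberation gradient. The new step uses Berg's exchange to move the gradient while a worker's input, and hence its message, stays exactly fixed.

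## 3 Theory

**Standing assumptions.**

- **(A1)** $H=O\Lambda O^\top$ with $O$ Haar orthogonal. The deterministic eigenvalues lie in $J=[h_-,h_+]\subset(0,\infty)$ and have limiting distribution $\tau$. The gradient $g$ is a known unit vector, and $\lambda\ge0$.
- **(A2)** The $S_j$ are independent of each other and of $H$, with iid $N(0,1/m)$ entries. Limits take $d/m\to\gamma\in(1,\infty)$ with $q$ fixed.
- **(A3)** For the rates only, $h_-<h_+$ and $\tau(dh)\ge c\sqrt{(h-h_-)(h_+-h)}\,dh$ on $J$ for some $c>0$.

In a *protocol*, worker $j$ sends an arbitrary function of $W_j$, and the server outputs an arbitrary function $D$ of the messages. Everyone may know $g$, $\lambda$ and $\Lambda$ and may share randomness. Giving the worker the factor $S_jH^{1/2}$ changes nothing, since it can be simulated from $W_j$. The losses are

$$\mathcal R(D)=\frac{\|D-d_\star\|_A^2}{\|d_\star\|_A^2},\qquad \mathcal R_{\rm ray}(D)=\min_{c\ge0}\mathcal R(cD).$$

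The ray loss, used by Anonymous (2026), grants an exact line search.

### 3.1 The exact optimum

Let $\mu_B$ be the limiting spectrum of $B_j$, with Stieltjes transform $v(z)=\int(x-z)^{-1}\mu_B(dx)$. The limiting spectrum of $W_j$ is $\mu=(1-\gamma^{-1})\delta_0+\gamma^{-1}\mu_B$. Using the boundary values of $v$, define

$$k(h,x)=\frac{\gamma h}{x\,|1+hv(x)|^2}\quad(x>0),\qquad k(h,0)=\frac{\gamma}{(\gamma-1)(1+hv(0))}.\tag{1}$$

Draw $h\sim\tau$, and then draw $x_1,\dots,x_q$ independently from $k(h,x)\mu(dx)$. With $f(h)=1/(h+\lambda)$, put

$$\mathcal E(q)=\inf_{\phi\in L^2(\mu)}\frac{\mathbb E\big[(h+\lambda)\{q^{-1}\sum_j\phi(x_j)-f(h)\}^2\big]}{\mathbb Ef(h)}.\tag{2}$$

**Theorem 3.1 (Optimal one-round loss).** *Assume (A1)–(A2), and let $\varepsilon>0$.*

*(i) Every sequence of protocols with $o(d^2)$ bits per worker satisfies*
$$\Pr\{\mathcal R_{\rm ray}(D)\le\mathcal E(q)-\varepsilon\}\to0.$$

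*(ii) For some polynomial $\phi$, the average $\overline D=q^{-1}\sum_j\phi(W_j)g$ satisfies $\Pr\{\mathcal R(\overline D)\le\mathcal E(q)+\varepsilon\}\to1$. This remains true with messages rounded to $O(d)$ bits.*

Part (i) holds in probability, so it also covers oracle selection among any fixed number of candidate directions.

### 3.2 The fold is a threshold for the rate

Define

$$\Delta(u)=\gamma\int\frac{h^2}{|h-u|^2}\,\tau(dh),\qquad \Omega=\{u\in\mathbb C:\Delta(u)>1\}.$$

Under (A3), $\Omega$ is a Jordan domain containing $J$. We have $\Delta(-\lambda)=\lim d_2(\lambda)/m$, so the leftmost point of $\overline\Omega$ is $-\mu_0$, where $\mu_0$ is the limiting fold. The sketch is below the fold when $\lambda<\mu_0$. In that case let

$$\beta=\Pr\{\text{planar Brownian motion from }-\lambda\text{ reaches }\partial\Omega\text{ before }J\}\in(0,1).$$

**Theorem 3.2 (Optimal rates).** *Assume (A1)–(A3). For $q\ge2$, with constants independent of $q$,*

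$$\mathcal E(q)\asymp\begin{cases}1/q,&\lambda>\mu_0,\\ (\log q)/q,&\lambda=\mu_0,\\ q^{-\beta},&\lambda<\mu_0.\end{cases}$$

*For fixed $\tau$ and $\lambda$, with $\kappa=(h_++\lambda)/(h_-+\lambda)$,*

$$\beta=\frac{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}{\log\gamma+O(1)}\qquad(\gamma\to\infty).\tag{3}$$

**What parallel width buys.** By (3), one round with $q$ very small sketches is worth about $\log q/\log(d/m)$ Chebyshev iterations with the exact Hessian. The condition $o(d^2)$ is sharp. With $O(d^2)$ bits, the server can pool the $W_j$ and obtain loss $O(1/q)$ on either side of the fold.

### 3.3 Positivity causes the floor

Let $\mathcal E_{\rm sub}(q)$ be the infimum, over continuous $\psi$, of the limiting loss of $q^{-1}\sum_jS_j^\top\psi(B_j)S_jg$.

**Theorem 3.3 (Signed and nonnegative filters).** *Assume (A1)–(A3).*

*(i) $\mathcal E_{\rm sub}(q)\asymp\mathcal E(q)$.*

*(ii) If $\lambda<\mu_0$, there is $c>0$ such that every continuous nonnegative filter, in either scheme, has limiting ray loss at least $c$ for every $q$.*

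*(iii) For every $q$, each scheme has a polynomial filter with*
$$\limsup_{d\to\infty}\ \sup_{O,g}\ \mathbb E_S\,\mathcal R(\overline D)\le C\,\mathcal E(q),$$
*where $C$ does not depend on $q$.*

Part (ii) covers FT at every shift and stopping time. It is consistent with the guarantees for FT, because here the gradient is spread over the spectrum. By part (iii), unit steps with fresh sketches reduce the expected gap of a quadratic by a factor $\varepsilon$ in $O(1+\log(1/\varepsilon)/(\beta\log q))$ rounds below the fold, for large $q$ and then large $d$.

## 4 Signed Hessian Filters

**Choosing the response.** There is a conformal map $\chi$ from $\Omega$ onto an ellipse with foci $\pm1$ that sends $J$ to $[-1,1]$. Let $R>1$ be the sum of its semiaxes. At or below the fold, expand $f$ in the Chebyshev polynomials $T_k(\chi)$, and let $F$ be the truncation at degree $\lfloor\log q/(2\log R)\rfloor$. Above the fold take $F=f$.

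**Recovering the filter.** Write $\operatorname{supp}\mu_B=[z_0-2r,z_0+2r]$ and $U(t)=-1/v(z_0+r(t+1/t))$ for $|t|>1$. Let $c_k$ be the Fourier coefficients of $tU'(t)F(U(t))$ on the unit circle. The subspace filter with mean response $F$ is

$$\psi_F(z_0+2r\cos\theta)=\frac1r\sum_{k\ge1}c_k\frac{\sin k\theta}{\sin\theta}.\tag{4}$$

The corresponding filter for $W_j$ is $\phi(x)=F(0)+x\,\psi_G(x)$, where $G(u)=(F(u)-F(0))/u$.

**Unknown spectrum.** Over polynomials of a fixed degree, (2) is a positive definite quadratic problem whose minimizer depends on finitely many moments of $\tau$. These are polynomials in the moments of $\mu$, so each worker can estimate them consistently from its own sketch.

## 5 Conclusion

Below the fold, the optimal one-round loss tends to zero as $q^{-\beta}$, and no subquadratic protocol improves on filter averaging. The results are asymptotic, with $d\to\infty$ before $q\to\infty$, and the lower bound concerns one round. In the subspace scheme we prove optimality among spectral filters only. Arbitrary protocols whose workers also use $S_j$ and $HS_j^\top$ are not covered.

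## References

- S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.
- Anonymous. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865, 2026.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- I. D. Berg. On approximation of normal operators by weighted shifts. *Michigan Math. J.*, 1975.
- P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
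- L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.
- M. Dereziński, B. Bartan, M. Pilanci and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.
- E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.
- Y. Grabovsky and N. Hovsepyan. Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. arXiv:1907.13325, 2019.
- R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
- O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011. arXiv:0911.3010.
- D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*, 2024.
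- Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.
- J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.
- E. Romanov, F. Zhang and M. Pilanci. Newton meets Marchenko–Pastur. *ICLR*, 2025.
- J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory VI. *Adv. Math.*, 1999.
- F. Zhang and M. Pilanci. Optimal shrinkage for distributed second-order optimization. *ICML*, 2023.

## A Imported Results and Limiting Quantities

Write $\operatorname{tr}_d=d^{-1}\operatorname{tr}$, and let $P_K$ be the orthogonal projection onto a subspace $K$.

**Spectra.** Put $Z(u)=u+\gamma\int hu/(u-h)\,\tau(dh)$. For $z\in\mathbb C^+$, $v(z)$ is the unique solution in $\mathbb C^+$ of $Z(-1/v)=z$. The function $v$ extends continuously to $\mathbb R$. The law $\mu_B$ has density $\pi^{-1}\operatorname{Im}v$ and compact support in $(0,\infty)$ (Silverstein & Choi, 1995). Hence the kernel (1) satisfies $k\ge k_0>0$ on $J\times\operatorname{supp}\mu$. By Ledoit & Péché (2011, Theorem 1.3),
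$$\operatorname{tr}_d\,a(H)\phi(W_j)\to\mathbb E[a(h)\phi(x_j)]$$
for polynomials $a$ and $\phi$.

**Polynomials.** Let $\mathcal P$ be the real noncommutative polynomials in $H,H^{-1},W_1,\dots,W_q$. The matrices $H,S_1^\top S_1,\dots,S_q^\top S_q$ are asymptotically free (Collins & Śniady, 2006; Mingo & Speicher, 2017). Thus $\operatorname{tr}_dt\to\operatorname{tr}_\infty t$ in probability for $t\in\mathcal P$, where $\operatorname{tr}_\infty$ is the trace of a free product von Neumann algebra. We use the same letters for matrices and their limits, and put $\langle s,t\rangle=\operatorname{tr}_\infty(s^\top t)$, with norm $\|\cdot\|_2$. For an independent $z\sim N(0,I/d)$, orthogonal invariance gives, in probability,

$$\langle sg,tg\rangle\to\langle s,t\rangle,\qquad\langle sz,tz\rangle\to\langle s,t\rangle,\qquad\langle sg,tz\rangle\to0.\tag{5}$$

Let $E_H$ be the conditional expectation onto the algebra of $H$. The algebras $\mathcal M_j$ generated by $(H,W_j)$ are free with respect to $E_H$. Therefore the limiting $L^2$ space is the orthogonal sum of $L^2(\tau)$ and spaces $\mathcal H_{j_1\cdots j_n}$ with adjacent indices distinct. Here $\mathcal H_{j_1\cdots j_n}$ is the closed span of products $t_1\cdots t_n$ with $t_i\in\mathcal M_{j_i}$ and $E_Ht_i=0$.

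Let $\mathcal C$ be the span of the polynomials $a(H)\phi(W_j)$, $j\le q$. The map

$$a(H)\phi(W_j)\mapsto a(h)\phi(x_j)\tag{6}$$

is an isometry from $\mathcal C$ into the $L^2$ space of the scalar model. For equal worker indices this is the Ledoit–Péché limit. For distinct indices it follows from freeness with respect to $E_H$.

**One worker.** Fix $j$, and write $W=W_j$ and $N=(H,H^{-1},(W_i)_{i\ne j})$. Fix a large constant $C_0$. Choose conjugation-invariant sets $\mathcal G=\mathcal G_d$ with $\Pr(N\in\mathcal G)\to1$, on which all matrices in $N$ have norm at most $C_0$ and each normalized trace converges uniformly to its limit.

**Lemma A.1.** *Fix $N\in\mathcal G$, and form $\widetilde W$ like $W$ but from $m-o(d)$ rows. For each $t\in\mathcal P$ there is a polynomial $\bar t$ in $N$ alone such that the following hold uniformly.*

*(a) $\|\mathbb E\,t(N,\widetilde W)-\bar t(N)\|\to0$.*

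*(b) Outside probability $e^{-cd}$, we have $\|\widetilde W\|\le C_0$ and $\operatorname{tr}_dt(N,\widetilde W)=\operatorname{tr}_\infty t+o(1)$ for every fixed $t$.*

*(c) For a fixed unit vector $u$ and a fixed subspace $K$ of dimension $o(d)$, $\|P_K\{t(N,\widetilde W)-\bar t(N)\}u\|\le\varepsilon$ outside probability $e^{-c(t,\varepsilon)d}$.*

*Proof.* Wick's formula writes the expectation as a finite sum of words in $N$. The coefficients are polynomials in normalized traces of $N$, in $d/m$, in $1/m$ and in the fraction of rows retained. They converge, which gives (a). Taking all $m$ rows shows that $\operatorname{tr}_\infty\bar t=\operatorname{tr}_\infty t$.

The Gaussian factor has bounded operator norm outside probability $e^{-cd}$. On that convex set, bilinear forms of $t$ are $O(1)$-Lipschitz in the factor, and normalized traces are $O(d^{-1/2})$-Lipschitz. Gaussian concentration for their Lipschitz extensions gives tails $e^{-c\varepsilon^2d}$ and $e^{-c\varepsilon^2d^2}$. This proves (b). A union bound over a net of size $5^{o(d)}$ in $K$ proves (c). ∎

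## B What One Message Can Convey

Let $\mathcal D_j$ be the span of the polynomials $s(N)\phi(W)$. A receiver who knows $N$ and is sent $g,Wg,W^2g,\dots$ can apply these to $g$. The next result says that no subquadratic message conveys more about the vectors $wg$, $w\in\mathcal P$.

**Proposition B.1.** *For every $w\in\mathcal P$ and $\varepsilon>0$ there is $\hat w\in\mathcal D_j$ with the following property. If $y$, with $\|y\|\le1$, is computed from $N$ and an $o(d^2)$-bit function of $W$, then*
$$\Pr\{|\langle y,(w-\hat w)g\rangle|>\varepsilon\}\to0.$$

We first prove a version in which $g$ is replaced by a fresh $z\sim N(0,I/d)$ and the message by queries. Let $\mathcal K_\ell(z)=\operatorname{span}(z,Wz,\dots,W^\ell z)$. It is essential that the exponents $c$ below do not depend on $\ell$.

### B.1 Projections onto a Krylov space

**Lemma B.2.** *For all $M,\varepsilon>0$ there are $\delta,c>0$ with the following property. Let $W$ be deterministic, symmetric and bounded, with limiting spectrum $\mu$. Let $T$ and $K_0$ be deterministic, with $\|T\|\le M$ and $\dim K_0=o(d)$. Suppose that $\limsup|\operatorname{tr}_d\phi(W)T|\le\delta\|\phi\|_{L^2(\mu)}$ for all polynomials $\phi$. Then, for each fixed $\ell$ and large $d$,*
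$$\Pr\{\|P_{K_0+\mathcal K_\ell(z)}Tz\|>\varepsilon\}\le e^{-cd}.$$

*Proof.* Take $M=1$ and discard the event $\|z\|>2$. Suppose $\deg\phi\le\ell$ and $\|\phi\|_{L^2(\mu)}=1$. Then $(I-P_{K_0})\phi(W)$ is bounded and has squared Frobenius norm $(1+o(1))d$, so at least $c_\ell d$ of its singular values exceed $c_\ell$. The Gaussian small-ball bound gives
$$\Pr\{\|(I-P_{K_0})\phi(W)z\|\le2s\}\le(C_\ell s)^{c_\ell d}.$$
Choose $s=s_\ell$ small and use a finite net of polynomials. Outside probability $e^{-d}$, every unit vector of $K_0+\mathcal K_\ell(z)$ then lies in $K_0+\phi(W)z$ for some $\phi$ with $\deg\phi\le\ell$ and $\|\phi\|_{L^2(\mu)}\le1/s$.

Split the spectral range into finitely many intervals, with no atom of $\mu$ at an endpoint, on which all such $\phi$ oscillate by at most $\delta$. Let $\Pi_a$ be the corresponding spectral projections of $W$, and put
$$K^*=\textstyle\sum_a\Pi_aK_0,\qquad z_a=(I-P_{K^*})\Pi_az,\qquad t_a=(I-P_{K^*})\Pi_aTz.$$
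Each of the unit vectors above is within $2\delta$ of $K^*\oplus\operatorname{span}_a(z_a)$. The squared projection of $Tz$ onto this space is

$$\|P_{K^*}Tz\|^2+\sum_a\frac{\langle z_a,t_a\rangle^2}{\|z_a\|^2}\le\|P_{K^*}Tz\|^2+2\sum_a|\langle z_a,t_a\rangle|+2\sum_a(\|t_a\|^2-\|z_a\|^2)_+,$$

where $0/0=0$. For the inequality, treat $\|t_a\|^2\le2\|z_a\|^2$ and its negation separately.

The first term and each of the two sums on the right is a maximum of boundedly many quadratic forms in $z$, indexed by signs or subsets. These forms have norm at most 2 and mean at most $\delta+o(1)$. For the first sum, the mean bound follows by approximating a step function with values $\pm1$ by polynomials in $L^2(\mu)$. For the second it follows from $TT^\top\preceq I$.

By the Hanson–Wright inequality, each form exceeds $2\delta$ with probability at most $2e^{-c\delta^2d}$, with $c$ universal. The projection in the lemma is therefore at most $\sqrt{10\delta}+4\delta$. ∎

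### B.2 Queries

Suppose a party knows $N$ and adaptively queries products $Wu$. Let $K$ be the span of its queries, with $\dim K<m$. Let $P$ be the $H$-orthogonal projection onto $K$, so that $\|P\|\le(h_+/h_-)^{1/2}$. Conditionally on this history, we may write

$$W=W_K+(I-P)^\top\widetilde W(I-P).\tag{7}$$

Here $\widetilde W$ is a fresh sketch with $m-\dim K$ rows. The matrix $W_K$ is determined by the answers, satisfies $0\preceq W_K\preceq W$, equals $W$ on $K$, and has range $WK$.

To see this for fixed $K$, let $G=S_jH^{1/2}$, let $Q$ project onto $GK$, and put $W_K=G^\top QG$. The matrices $GP$ and $G(I-P)$ are independent. Given $GP$, the remainder $(I-Q)G(I-P)$ is Gaussian and independent of $QG$. Adaptive queries are handled one at a time, as in Braverman et al. (2020).

Fix a bound $o(d)$ on the number of queries. Call a history with query space $K_0$ *regular* if it obeys this bound, $N\in\mathcal G$ and $\|W_{K_0}\|\le C_0$.

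**Lemma B.3.** *For every $w\in\mathcal P$ and $\varepsilon>0$ there are $\hat w\in\mathcal D_j$, $\ell_0$ and $c>0$ such that the following holds for each fixed $\ell\ge\ell_0$ and large $d$. After any regular history, draw $z$, query $z,Wz,\dots,W^\ell z$, and compute any $y$ with $\|y\|\le1$. Then*
$$\Pr\{|\langle y,(w-\hat w)z\rangle|>\varepsilon\mid\text{history}\}\le e^{-cd}.$$

*Proof.* We argue along an arbitrary sequence of regular histories. By (7) for $K_0$, the matrix $W$ differs from a fresh sketch by a matrix of rank $o(d)$. Lemma A.1(b) shows that, outside probability $e^{-cd}$, we have $\|W\|\le C_1$ and all normalized traces have their usual limits. Lemma B.2 therefore applies conditionally on $W$.

Now use (7) with $K=K_0+\mathcal K_\ell(z)$. Write $\approx$ when the polynomials on the right can be chosen to meet any prescribed tolerance outside probability $e^{-cd}$. The polynomials and $c$ may depend on the tolerance, but not on $\ell\ge\ell_0$ or the history.

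*Step 1: three projections.* We claim that for each $t\in\mathcal P$,

$$W_Ktz\approx W\phi_1(W)z,\qquad Ptz\approx\phi_2(W)z,\qquad P^\top tz\approx H\phi_3(W)z.\tag{8}$$

Let $E_W$ be the limiting conditional expectation onto functions of $W$. Choose $\phi_1$ and $\phi_2$ close in $L^2(\mu)$ to the bounded functions $E_Wt$ and $E_W(Ht)/E_WH$. They can be kept bounded on $[0,C_1]$ independently of the accuracy. Lemma B.2 then applies to $T=t-\phi_1(W)$ and to $T=H(t-\phi_2(W))$, with the subspace
$$K^+=K+WK=(K_0+WK_0)+\mathcal K_{\ell+1}(z).$$
The first two relations follow, because $\phi_i(W)z\in K$ and, for every $u$,
$$\|W_Ku\|\le C_1\|P_{K^+}u\|,\qquad\|Pu\|\le h_-^{-1}\|P_{K^+}Hu\|.$$
The third follows from $P^\top=HPH^{-1}$.

*Step 2: induction on words.* Call a finite sum $s=\sum_it_i(N,\widetilde W)\phi_i(W)z$ *separated*, and put
$$\bar s=\textstyle\sum_i\bar t_i(N)\phi_i(W)z\in\mathcal D_jz.$$
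The vectors $\phi_i(W)z$ are known after the queries. By Lemma A.1(c),
$$P_Ks\approx P_K\bar s,\qquad\langle y,s\rangle\approx\langle y,\bar s\rangle.\tag{9}$$

We show that $tz$ is approximately separated for every word $t$. Left multiplication by a letter of $N$ preserves this property. For the letter $W$,
$$Wtz=W_Ktz+(I-P^\top)\widetilde W(I-P)tz.$$
The first term is covered by (8). By induction and (8), $\widetilde W(I-P)tz\approx s$ for a separated $s$. Finally, (9) and (8) give
$$P^\top s=P^\top P_Ks\approx P^\top\bar s\approx H\phi_3(W)z.$$
This completes the induction. Thus $wz\approx s$ for a separated $s$, and (9) proves the lemma with $\hat wz=\bar s$. ∎

### B.3 Proof of Proposition B.1

Take $\hat w$ and $c$ from Lemma B.3 with tolerance $\varepsilon/2$, and put $t=w-\hat w$. Draw an independent $z$. The depth $\ell$ is chosen last.

*Step 1: a slow rotation from $g$ to $z$.* Let $p_0=1,\dots,p_\ell$ be the orthonormal polynomials of $\mu$. By (5), the vectors $p_i(W)g$ and $p_i(W)z$ are asymptotically orthonormal. Orthonormalize them, and let $U_i\in\mathbb R^{d\times2}$ contain the $i$th pair. The three-term recurrence gives, for $i<\ell$,
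$$WU_i=\sum_{|k-i|\le1}\alpha_{ik}U_k+o_P(1),\qquad|\alpha_{ik}|\le C_0.$$

Let $V$ rotate the $i$th plane by $\theta_i=\frac\pi2(1-i/\ell)$ and fix the orthogonal complement. In degenerate cases put $V=I$. Then $V$ depends only on the vectors $W^ig$ and $W^iz$ with $i\le\ell$, and $Vg=z+o_P(1)$. Since $\theta_\ell=0$,
$$V^\top WV-W=\sum_{|i-k|=1}\alpha_{ik}U_i\{\operatorname{Rot}(\theta_k-\theta_i)-I_2\}U_k^\top+o_P(1).$$
By (5), $U_k^\top H^{-1}U_i$ tends to a bounded multiple of $I_2$. Also $\operatorname{tr}\{\operatorname{Rot}(\theta)-I_2\}=O(\theta^2)$. Hence, with probability tending to one,

$$\|V^\top WV-W\|\le C/\ell,\qquad|\operatorname{tr}H^{-1}(V^\top WV-W)|\le C/\ell,\tag{10}$$

where $C$ does not depend on $\ell$.

*Step 2: a decoder for $z$ rarely succeeds.* Write $y=y(\mathsf m(W),N)$, where the message $\mathsf m$ takes at most $e^b$ values and $1\le b=o(d^2)$. Define
$$y'=V\,y(\mathsf m(W),V^\top NV).$$
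Let $\mathcal S$ be the set of triples $(N,W,z)$ with $N\in\mathcal G$, $\|W\|\le C_0$ and $|\langle y',t(N,W)z\rangle|>\varepsilon/2$.

Take $n=\lceil2b/(cd)\rceil=o(d)$ independent copies $z_i$ of $z$, with the same $(N,W)$. Replace the message by a fixed value. Then $y'$ is computable from the queries in Lemma B.3, together with initial queries of $\mathcal K_\ell(g)$. Each success can be checked with $O(1)$ further queries. If $N\in\mathcal G$ and $\|W\|\le C_0$, all the resulting histories are regular.

Apply Lemma B.3 successively to the $n$ copies, and sum over message values. With Jensen's inequality this gives
$$\Pr(\mathcal S)^n\le\Pr\{(N,W,z_i)\in\mathcal S\text{ for all }i\}\le e^{b-cdn}.$$
Thus $\Pr(\mathcal S)\le e^{-cd/2}$.

*Step 3: change of measure.* Put $N'=VNV^\top$. At the triple $(N',W,z)$, both the message and $V$ are unchanged, so the new decoder outputs $Vy$. By (10),
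$$t(N',W)z=V\,t(N,W)g+O(1/\ell)+o_P(1).$$
For large $\ell$, apart from an event of vanishing probability, $|\langle y,tg\rangle|>\varepsilon$ therefore implies $(N',W,z)\in\mathcal S$.

Given $(W,z)$, the density of $N$ with respect to its conjugation-invariant marginal law is proportional to $\exp(-\frac m2\operatorname{tr}H^{-1}W)$. This uses that $\det H$ is deterministic. On the event (10), the densities at $N$ and $N'$ differ by a factor at most $e^{Cd/\ell}$. Consequently
$$\Pr\{|\langle y,tg\rangle|>\varepsilon\}\le o(1)+e^{Cd/\ell}e^{-cd/2}.$$
Since $c$ does not depend on $\ell$, this tends to zero for large $\ell$. ∎

## C Proof of Theorem 3.1

For (ii), take a polynomial that nearly attains (2) and apply (5)–(6). The vectors $\phi(W_j)g$ are bounded with high probability, and a fixed-accuracy net of a ball has $e^{O(d)}$ points.

For (i), fix the shared and private randomness at a nearly most favorable value. Let $y=D/\|D\|$, with a fixed unit vector if $D=0$. It suffices to show that every subsequential limit in distribution of the ray loss is almost surely at least $\mathcal E(q)$.

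*Step 1: the limit of the output.* Pass to a further subsequence on which $y^\top Ay$ and all $\langle y,wg\rangle$ converge jointly in distribution. By (5), the limiting functional is bounded by $\|w\|_2$. It therefore equals $\langle\eta,w\rangle$ for a random $\eta$ in the $L^2$ closure of $\mathcal P$. The inequality
$$y^\top Ay\ge2\langle y,Awg\rangle-\langle wg,Awg\rangle$$
shows that the limit of $y^\top Ay$ is at least $\langle\eta,A\eta\rangle$. The limiting ray loss is thus at least

$$\min_{c\ge0}\ \frac{\langle c\eta-A^{-1},A(c\eta-A^{-1})\rangle}{\operatorname{tr}_\infty A^{-1}}.\tag{11}$$

*Step 2: $\eta\in\overline{\mathcal D_j}$ for every $j$.* Proposition B.1 gives $|\langle\eta,w-\hat w\rangle|\le\varepsilon$ almost surely. It also applies to an approximation of $sg$ for any $s\in\mathcal D_j$ with $\|s\|_2<1$, since $O(d\log d)$ bits convey this vector up to $o(1)$. So the projection $\mathsf P_j$ onto $\overline{\mathcal D_j}$ satisfies $\|\mathsf P_jw-\hat w\|_2\le\varepsilon$. Letting $\varepsilon\to0$ gives $\langle\eta,w-\mathsf P_jw\rangle=0$ for every word $w$.

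*Step 3: $\eta\in\overline{\mathcal C}$.* Decompose $s(N)\phi(W_j)$ over the spaces $\mathcal H_{j_1\cdots j_n}$. The index $j$ occurs only in the last position, and the component in $\mathcal H_j$ is
$$E_Hs\cdot\{\phi(W_j)-E_H\phi(W_j)\}\in\overline{\mathcal C}.$$
If $n\ge2$, Step 2 with $j=j_1$ shows that $\eta$ has no component in $\mathcal H_{j_1\cdots j_n}$. Its remaining components lie in $\overline{\mathcal C}$. By (6), we may view $\eta$ as a function $\eta(h,x)$, where $x=(x_1,\dots,x_q)$.

*Step 4: integration by parts.* We now use that $y$ depends on $H$ only through the sketches. Given the sketches, $H$ has density proportional to $\exp(-\frac m2\operatorname{tr}H^{-1}\sum_jW_j)$ on its orbit. Put
$$\Gamma=\big[H^{-1},\textstyle\sum_jW_j\big],\qquad\Xi=I+(m/d)\Gamma.$$
Let $\partial_{kl}$ differentiate along conjugation of $H$ by $\exp\{s(e_ke_l^\top-e_le_k^\top)\}$. Haar invariance gives, for functions $G$ smooth in $H$,
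$$\mathbb E[\partial_{kl}G+m\Gamma_{kl}G\mid W_1,\dots,W_q]=0.$$

Let $a$ be a polynomial, let $u$ be a vector depending only on the sketches, and put $G_{kl}=(a(H)y)_ku_l$. Direct summation gives
$$\sum_{k,l}(\partial_{kl}G_{kl}+m\Gamma_{kl}G_{kl})=d\,Y,\qquad Y=y^\top\{a(H)\Xi-\operatorname{tr}_da(H)\,I\}u.$$
This identity holds for any vectors in place of $y$ and $u$, so $\mathbb E[a(H)\Xi\mid W_1,\dots,W_q]=\operatorname{tr}_da(H)\,I$. For $b,b'$ in the span of the $\phi(W_j)$, passing to the limit yields

$$\langle a'(H)b',\,a(H)\Xi b\rangle=\Big(\int aa'\,d\tau\Big)\langle b',b\rangle.\tag{12}$$

Next take $u=bg$ and integrate $G_{kl}Y$ by parts. This gives
$$d\,\mathbb EY^2=-\mathbb E\sum_{k,l}G_{kl}\,\partial_{kl}Y.$$
The sum is the derivative of $Y$ along the generator $a(H)yu^\top-uy^\top a(H)$, so its expectation is $O(1)$. Thus $Y\to0$ in probability. Almost surely,

$$\langle\eta,a(H)\Xi b\rangle=0\quad\text{whenever}\quad\int a\,d\tau=0.\tag{13}$$

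*Step 5: $\eta$ does not depend on $h$.* For $G\in\mathcal C$, put $G^a(x)=\int a(h)G(h,x)\,\tau(dh)$. This function is *additive*, meaning of the form $\sum_j\phi_j(x_j)$. By (12),
$$\langle G,a(H)\Xi b\rangle=\mathbb E[G^a(x)b(x)].$$
The law of $(h,x)$ has density at least $k_0^q$ with respect to $\tau\otimes\mu^{\otimes q}$. On additive functions, the $L^2$ norms under $\mu^{\otimes q}$ and under the law of $x$ are equivalent. Hence $G\mapsto G^a$ is continuous, and the identity extends to $G=\eta$.

If $\int a\,d\tau=0$, then (13) says that the additive function $\eta^a$ is orthogonal to all additive functions. So $\eta^a=0$. Since polynomials are dense in $L^2(\tau)$,
$$\eta(h,x)=\int\eta(h',x)\,\tau(dh')=\sum_j\phi_j(x_j).$$
By exchangeability and convexity, symmetrizing over the workers does not increase the loss. Therefore (11) is at least $\mathcal E(q)$. ∎

## D Rates

Assume (A3) throughout.

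### D.1 The domain

By (A3), $\Delta=\infty$ on $J$. The function $\Delta$ is lower semicontinuous, so $\Omega$ is open. It contains $0$ because $\Delta(0)=\gamma$. Off $J$, $\Delta$ is real analytic. It has a strictly negative derivative in $|\operatorname{Im}u|$ off the real axis, and in the distance from $J$ along the real axis. Hence $\partial\Omega=\{\Delta=1\}$ is an analytic Jordan curve, symmetric about $\mathbb R$.

We have
$$\operatorname{Im}Z(u)=\{1-\Delta(u)\}\operatorname{Im}u,\qquad\frac{Z(u)-Z(u')}{u-u'}=1-\gamma\int\frac{h^2\,\tau(dh)}{(u-h)(u'-h)}.$$
By Cauchy–Schwarz, $Z$ is injective outside $\overline\Omega$, and it is real on $\partial\Omega$. It therefore maps the exterior of $\overline\Omega$ conformally onto the complement of a real interval. By the equation for $v$, the inverse is $-1/v$ and the interval is $\operatorname{supp}\mu_B$.

So the map $U$ of Section 4 is conformal from $|t|>1$ onto the exterior of $\overline\Omega$, and it extends conformally across the unit circle. At $x=z_0+2r\cos\theta$, with $0<\theta<\pi$,

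$$\mu_B(dx)=\frac{\operatorname{Im}U(e^{i\theta})}{\pi|U(e^{i\theta})|^2}\,dx\asymp\sin^2\theta\,d\theta.\tag{14}$$

### D.2 The attainable responses

For $s\in\Omega$, define

$$L_\psi(s)=\int\frac{\psi(x)\,\mu_B(dx)}{(1+sv(x))(1+s\overline{v(x)})}=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\psi(Z(u))Z'(u)}{u-s}\,du.\tag{15}$$

The second form follows from (14) and partial fractions. By (1), the filter $\phi(x)=\phi(0)+x\psi(x)$ has mean response
$$F_\phi(h)=\mathbb E[\phi(x_1)\mid h]=\phi(0)+hL_\psi(h).$$
Since $S^\top\psi(B)S=H^{-1/2}W\psi(W)H^{-1/2}$, the subspace filter $\psi$ has mean response $L_\psi$.

Let $\mathbb H$ be the Hardy space of analytic functions on $\Omega$ that are real on the real axis, with the norm of $L^2(\partial\Omega)$.

**Lemma D.1.** *The maps $\psi\mapsto L_\psi$ on $L^2(\mu_B)$ and $\phi\mapsto F_\phi$ on $L^2(\mu)$ are bounded into $\mathbb H$. They have the bounded right inverses given in Section 4.*

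*Proof.* By (14), $\|\psi(Z)Z'\|_{L^2(\partial\Omega)}\asymp\|\psi\|_{L^2(\mu_B)}$. The Cauchy integral on an analytic Jordan curve is bounded in $L^2$ by M. Riesz's theorem. So $\psi\mapsto L_\psi$ is bounded.

For the filter (4), Parseval's identity and (14) give $\|\psi_F\|\le C\|F\|_{\mathbb H}$. At $u=U(t)$,
$$tU'(t)\{\psi_F(Z(u))Z'(u)-F(u)\}=\sum_{k\ge1}c_k(t^k-t^{-k})-\sum_{k\in\mathbb Z}c_kt^k,$$
which has only nonpositive Fourier modes. The function $1/(U(t)-s)$ has only negative modes. Their product integrates to zero against $dt/t$, so $L_{\psi_F}=F$ by Cauchy's formula.

The claims for $\phi$ follow because $0\in\Omega$ and $\|\phi\|^2_{L^2(\mu)}\asymp\phi(0)^2+\|\psi\|^2_{L^2(\mu_B)}$. ∎

### D.3 Proofs of Theorems 3.2 and 3.3

*Step 1: reduction to approximation.* Write $\|F\|_A^2=\int(h+\lambda)F^2d\tau$. In either scheme, a filter with response $F$ has limiting loss proportional to
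$$\|F-f\|_A^2+q^{-1}(\sigma^2-\|F\|_A^2).$$
Here $\sigma$ is the limiting $A$-norm of one worker's direction, which is comparable to the $L^2$ norm of the filter.

The loss at $q$ is at least $1/q$ times the loss at $q=1$. The latter is bounded below uniformly over filters. For $W_j$ this follows from $k\ge k_0$ and $\operatorname{Var}_\tau f>0$. For subspace filters it follows because the worker operator has rank at most $m$. Since $\|F\|_A^2\le2\|F-f\|_A^2+C$, dropping $-\|F\|_A^2/q$ changes the loss by at most a constant factor. Lemma D.1 gives

$$\mathcal E(q)\asymp\mathcal E_{\rm sub}(q)\asymp\inf_{F\in\mathbb H}\Big\{\|F-f\|_{L^2(\tau)}^2+q^{-1}\|F\|_{\mathbb H}^2\Big\}\gtrsim\frac1q.\tag{16}$$

This proves Theorem 3.3(i). If $\lambda>\mu_0$, then $f\in\mathbb H$, and the rate is $1/q$.

*Step 2: conformal coordinates.* Map $\Omega\setminus J$ conformally onto an annulus $1<|w|<R$ by a map $\Phi$ that commutes with conjugation. Put $\chi=(\Phi+1/\Phi)/2$. By Schwarz reflection across $J$, $\chi$ is a conformal map from $\Omega$ onto the ellipse with foci $\pm1$ and parameter $R$, with $\chi(J)=[-1,1]$. It extends conformally across $\partial\Omega$.

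Let $\lambda\le\mu_0$ and $\varrho=|\Phi(-\lambda)|\in(1,R]$. The function $\log|\Phi|/\log R$ is harmonic, with boundary values 0 on $J$ and 1 on $\partial\Omega$. Hence $\varrho=R^\beta$ below the fold, and $\varrho=R$ at the fold.

Near the closed ellipse, the only singularity of $f\circ\chi^{-1}$ is a simple real pole at $\pm(\varrho+1/\varrho)/2$. Its Chebyshev coefficients of either kind therefore have magnitude $\asymp\varrho^{-k}$ for large $k$.

*Step 3: lower bound.* Let $F_k$ and $f_k$ be the second-kind Chebyshev coefficients of $F\circ\chi^{-1}$ and $f\circ\chi^{-1}$. Assumption (A3) and orthogonality give
$$\|F-f\|^2_{L^2(\tau)}\gtrsim\sum_k(F_k-f_k)^2.$$
On $|w|=R$ we have $(w-1/w)F=\sum_kF_k(w^{k+1}-w^{-k-1})$, so $\|F\|_{\mathbb H}^2\gtrsim\sum_kR^{2k}F_k^2$. Minimizing (16) term by term,
$$\mathcal E(q)\gtrsim\sum_kf_k^2\,\frac{R^{2k}}{q+R^{2k}}.$$
This has order $q^{-\beta}$ when $\varrho<R$, and order $(\log q)/q$ when $\varrho=R$.

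*Step 4: upper bound.* The first-kind truncation $F$ at degree $n=\lfloor\log q/(2\log R)\rfloor$ satisfies

$$\sup_J|F-f|^2+q^{-1}\|F\|_{\mathbb H}^2\lesssim\varrho^{-2n}+q^{-1}\sum_{k\le n}(R/\varrho)^{2k}.\tag{17}$$

This matches Step 3 in both cases.

For (3), note that $\partial\Omega$ lies at distance $\asymp\sqrt\gamma$ from the origin when $\gamma$ is large. So it lies between two ellipses with foci $h_\pm$ whose parameters are $\asymp\sqrt\gamma$. For an ellipse with parameter $R'$, the exit probability is $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big/\log R'$. The probability is monotone in the domain. This completes Theorem 3.2.

*Step 5: nonnegative filters.* Nonnegative filters form a cone, so for Theorem 3.3(ii) it suffices to show that their responses cannot converge to $f$ in $L^2(\tau)$. Suppose they do. The identities
$$\int F_\phi\,d\tau=\int\phi\,d\mu,\qquad\int hL_\psi\,d\tau=\int x\psi\,d\mu$$
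then bound the filters in $L^1$. By (15), the responses are locally uniformly bounded in $\Omega$. Montel's theorem gives an analytic limit $F$ with $(u+\lambda)F(u)=1$ on $J$, and hence on $\Omega$. This is impossible at $u=-\lambda\in\Omega$.

*Step 6: uniformity in the gradient.* Take the response in (17), or $F=f$ above the fold, and its filter from Lemma D.1. The kernel $k$ is bounded above on $J\times\operatorname{supp}\mu$, because $J$ is separated from $\partial\Omega$. We may therefore replace the filter by a polynomial, with arbitrarily small changes in its norm and in its response on $J$.

Lemma A.1(a) gives, in operator norm and uniformly in $O$,
$$\mathbb E_S\,\phi(W)=F_\phi(H)+o(1),\qquad\mathbb E_S\,\phi(W)^2=F_{\phi^2}(H)+o(1).$$
Also $\sup_JF_{\phi^2}\le C\|\phi\|_{L^2(\mu)}^2$. By independence of the workers, for every $g$,
$$\mathbb E_S\,\mathcal R(\overline D)\le C\Big(\sup_J|F_\phi-f|^2+q^{-1}\|\phi\|^2_{L^2(\mu)}\Big)+o(1)\le C'\mathcal E(q)+o(1).$$
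For subspace filters, apply the same estimates to $x\psi(x)$ and multiply on both sides by $H^{-1/2}$. This proves Theorem 3.3(iii). ∎
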